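# On a Short Convergence Proof for the Accelerated Dai-Liao-Type Projection Method for Continuous Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abubakar, Aremu, Muhammad and Jaiyeola [European Journal of Pure and Applied Mathematics 19(2) (2026), 6828] studied an inertial Dai-Liao-type projection method for Lipschitz monotone equations with convex constraints. We give a short proof that its iterates converge to a solution. We assume that a solution exists and that the mapping is continuous and monotone on $\mathbb R^n$, or on a closed convex set containing the constraint set and the points where the mapping is evaluated. Lipschitz continuity is not needed. The proof rests on the fact that, of any two consecutive search directions, one has norm at most three times the current residual. An example shows that the theorem fails if, as in its printed wording, the hypotheses are imposed on the constraint set alone.

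**2020 Mathematics Subject Classifications:** 65H10, 65K15, 47J25

**Key Words and Phrases:** Derivative-free projection method, inertial extrapolation, monotone equations, global convergence

## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$. This paper concerns the equation

$$F(x)=0,\qquad x\in\mathcal C. \tag{1}$$

We call $F$ monotone on a set if $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$ in that set.

Projection methods for monotone equations go back to Solodov and Svaiter [2]. A line search produces a hyperplane separating the current point from the solutions, and the point is moved towards that hyperplane. Ou and Li [3] introduced an adaptive line search for such methods, Ibrahim *et al.* [4] used a Dai-Liao-type direction, and Jian *et al.* [5] studied inertial variants. Abubakar *et al.* [1] combined these three devices. Their main result [1, Theorem 1] asserts that the iterates converge to a solution when one exists and $F$ is monotone and Lipschitz continuous.

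Unified analyses of related methods appear in [6, 7], and continuity is known to suffice for many of them. The shortest arguments known to us are those of Jin *et al.* [8, Lemma 4.2 and Theorem 4.1] and Hamiss *et al.* [9, Lemma 9 and Theorem 1]. They treat directions bounded by a fixed multiple of the residual, a property not established for the direction in [1]. Like the proof in [1], they have three stages:

1. Bound the whole sequence of directions $d_k$.
2. Sum a series of fourth powers to show that the steps $\alpha_kd_k$ tend to zero.
3. Analyse the last step-size rejected by the line search.

Our proof dispenses with these stages. With $t_k$ denoting the inertial point, the formula for the direction alone gives

$$\min\{\|d_{k-1}\|,\|d_k\|\}\le3\|F(t_k)\|. \tag{2}$$

Since the iterates are bounded, the pairs $(t_k,d_k)$ have an accumulation point, and one such point is enough. The summation is replaced by the observation that two distances have the same limit. The rejected step is avoided by applying, at the accumulation point, the same one-line lemma that makes the line search terminate.

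One correction to the statement is unavoidable. Monotonicity is defined on $\mathbb R^n$ in the introduction of [1], and the proofs there apply monotonicity and Lipschitz continuity at inertial and trial points, which may be infeasible. The assumptions preceding the theorem, however, say "on $\mathcal C$". Read literally, that version is false. We prove the theorem with the hypotheses imposed on a closed convex set that also contains the points where $F$ is evaluated.

Section 2 recalls the algorithm, and Section 3 contains the proof. Section 4 gives the counterexample to the literal wording, and Section 5 concludes.

## 2. Preliminaries and Algorithm

**Definition 1.** The projection $P_{\mathcal C}(x)$ is the point of $\mathcal C$ nearest to $x$ in the Euclidean norm. For an interval, $P_{[\eta_1,\eta_2]}(x)=\max\{\eta_1,\min\{\eta_2,x\}\}$.

The following standard fact is the only result we quote.

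**Lemma 1.** [10, Chapter 4] *For $x\in\mathbb R^n$ and $y\in\mathcal C$, we have $\|P_{\mathcal C}(x)-y\|\le\|x-y\|$.*

### 2.1. The Search Direction

Write $F_k=F(t_k)$ and $s_k=\alpha_kd_k$, where $\alpha_k\in(0,1]$ is the step-size. The direction of [1] is

$$d_1=-F_1,\qquad d_k=-F_k+\delta_k\left(I-\frac{F_kF_k^T}{\|F_k\|^2}\right)s_{k-1}\quad(k\ge2). \tag{3}$$

Given $\mu\ge0$, $\tau_k\in[0,1]$ and $y_{k-1}\in\mathbb R^n$, the coefficient $\delta_k$ is defined by

$$z_{k-1}=y_{k-1}+\left(1+\max\left\{0,-\frac{d_{k-1}^Ty_{k-1}}{\|d_{k-1}\|^2}\right\}\right)d_{k-1},\qquad N_k=\|F_k\|^2-\frac{\|F_k\|}{\|F_{k-1}\|}|F_k^TF_{k-1}|, \tag{4}$$

$$\begin{aligned}
\delta_k^{(1)}&=\frac{N_k}{\mu|F_k^Td_{k-1}|+d_{k-1}^Tz_{k-1}}-\tau_k\frac{F_k^Ts_{k-1}}{d_{k-1}^Tz_{k-1}},\\
\delta_k^{(2)}&=\frac{N_k}{\mu|F_k^Td_{k-1}|-d_{k-1}^TF_{k-1}}-\tau_k\frac{F_k^Ts_{k-1}}{d_{k-1}^Tz_{k-1}},\\
\delta_k&=\max\{0,\min\{\delta_k^{(1)},\delta_k^{(2)}\}\}.
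\end{aligned} \tag{5}$$

**Algorithm 1.** [1]

**Initialization.** Take $x_1=x_0\in\mathcal C$ and a summable sequence $\epsilon_k\ge0$. Take $\rho,\gamma\in(0,1)$, $\beta,\epsilon\in[0,1)$, $\kappa\in(0,1]$, $\varrho\in(0,2)$, $0<\eta_1\le\eta_2$ and $\lambda_k\in[0,1]$. Put $k=1$.

**Step 1.** Let $\beta_k=\min\{\beta,\epsilon_k/\|x_k-x_{k-1}\|\}$, with $\beta_k=\beta$ if $x_k=x_{k-1}$. Put

$$t_k=x_k+\beta_k(x_k-x_{k-1}).$$

**Step 2.** Stop if $\|F_k\|\le\epsilon$. Otherwise form $d_k$ by (3).

**Step 3.** Put $w_k=t_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha$ in the list $\kappa,\kappa\rho,\kappa\rho^2,\dots$ satisfying

$$-F(t_k+\alpha d_k)^Td_k\ge\gamma\,\theta_k(\alpha)\,\alpha\|d_k\|^2, \tag{6}$$

with $\theta_k(\alpha)=\lambda_k+(1-\lambda_k)P_{[\eta_1,\eta_2]}(\|F(t_k+\alpha d_k)\|)$.

**Step 4.** Stop if $w_k\in\mathcal C$ and $\|F(w_k)\|\le\epsilon$. Otherwise put

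$$\psi_k=\frac{F(w_k)^T(t_k-w_k)}{\|F(w_k)\|^2},\qquad u_k=\psi_kF(w_k),\qquad x_{k+1}=P_{\mathcal C}(t_k-\varrho u_k).$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1.** This formulation is slightly more general than that of [1]. There $y_{k-1}$ is a specific vector, whose form will play no role. The factor $\tau_k$ is printed there as $\alpha_k$, which is not yet available when $d_k$ is formed. Allowing any $\tau_k\in[0,1]$ covers both $\alpha_k$ and $\alpha_{k-1}$. We also allow $\epsilon=0$, number the directions from $1$, and state a repeated stopping test only once.

**Remark 2.** Put $a=\gamma\min\{1,\eta_1\}$ and $b=\gamma\max\{1,\eta_2\}$. The definitions of $\beta_k$ and $\theta_k$ give

$$\|t_k-x_k\|\le\epsilon_k,\qquad 0<a\le\gamma\,\theta_k(\alpha)\le b. \tag{7}$$

## 3. Convergence Analysis

Let $\mathcal D$ be a closed convex set containing $\mathcal C$ and the points $t_k$ and $t_k+\kappa d_k$. By convexity, it contains every point $t_k+\kappa\rho^id_k$. One may always take $\mathcal D=\mathbb R^n$, and one may take $\mathcal D=\mathcal C$ when these points are feasible. We assume the following.

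**(A1)** The solution set $\Gamma$ of (1) is nonempty.

**(A2)** $F(x)^T(x-x^*)\ge0$ for all $x\in\mathcal D$ and $x^*\in\Gamma$.

**(A3)** The restriction of $F$ to $\mathcal D$ is continuous.

Monotonicity on $\mathcal D$ implies (A2), because $F(x^*)=0$. Lipschitz continuity on $\mathcal D$ implies (A3).

**Lemma 2.** *The directions are well defined, satisfy (2) for $k\ge2$, and satisfy*

$$F_k^Td_k=-\|F_k\|^2. \tag{8}$$

*Proof.* A direction is formed only if $F_k\ne0$. The matrix in (3) is the orthogonal projector onto $F_k^\perp$, which gives (8) and hence $d_k\neq0$. By (4),

$$d_{k-1}^Tz_{k-1}=\|d_{k-1}\|^2+\max\{0,d_{k-1}^Ty_{k-1}\}\ge\|d_{k-1}\|^2.$$

Together with (8), this shows inductively that the denominators in (4) and (5) are positive.

Put $q=\|F_k\|/\|d_{k-1}\|$. If $q\ge1$, then (2) is immediate. If $q<1$, the bounds $N_k\le\|F_k\|^2$ and $\|s_{k-1}\|\le\|d_{k-1}\|$ give $\delta_k^{(1)}\le q^2+q\le2q$. Thus $0\le\delta_k\le2q$, and

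$$\|d_k\|\le\|F_k\|+2q\|d_{k-1}\|=3\|F_k\|.\qquad\square$$

**Lemma 3.** *Assume (A3). If $t,\ t+\kappa d\in\mathcal D$ and $F(t)^Td<0$, then some integer $i\ge0$ satisfies*

$$-F(t+\kappa\rho^id)^Td>b\,\kappa\rho^i\|d\|^2. \tag{9}$$

*Proof.* As $i\to\infty$, the left side tends to $-F(t)^Td>0$ and the right side tends to $0$. $\square$

By (7), (8) and Lemma 3, the line search terminates. Its test (6) forces $F(w_k)\ne0$ and gives

$$F(w_k)^Tu_k=F(w_k)^T(t_k-w_k)\ge a\,\alpha_k^2\|d_k\|^2>0. \tag{10}$$

In particular, Step 4 is well defined and $\psi_k>0$.

**Lemma 4.** *Assume (A1)-(A3), and suppose that Algorithm 1 does not stop. Then $\{\|x_k-x^*\|\}$ converges for every $x^*\in\Gamma$, and $u_k\to0$.*

*Proof.* Fix $x^*\in\Gamma$. Multiplying the equality in (10) by $\psi_k$ gives $u_k^T(t_k-w_k)=\|u_k\|^2$, and (A2) gives $u_k^T(w_k-x^*)\ge0$. Hence $u_k^T(t_k-x^*)\ge\|u_k\|^2$. By Lemma 1,

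$$\|x_{k+1}-x^*\|^2\le\|t_k-x^*-\varrho u_k\|^2\le\|t_k-x^*\|^2-\varrho(2-\varrho)\|u_k\|^2. \tag{11}$$

With (7), this yields

$$\|x_{k+1}-x^*\|\le\|t_k-x^*\|\le\|x_k-x^*\|+\epsilon_k. \tag{12}$$

So the nonnegative sequence $\|x_k-x^*\|+\sum_{j\ge k}\epsilon_j$ is nonincreasing. The tail sum tends to zero, so $\|x_k-x^*\|$ converges. By (12), $\|t_k-x^*\|$ has the same limit, and then (11) gives $u_k\to0$. $\square$

**Theorem 1.** *Assume (A1)-(A3); in particular, it suffices that (1) has a solution and $F$ is continuous and monotone on $\mathbb R^n$. Then every infinite sequence $\{x_k\}$ generated by Algorithm 1 converges to a solution of (1).*

*Proof.* By Lemma 4 and (7), $\{t_k\}$ is bounded, so $\{F_k\}$ is bounded by (A3). By (2), $\{d_k\}$ has a bounded subsequence. Choose an infinite index set $\mathcal K$ along which $t_k\to\bar x$ and $d_k\to\bar d$. By (7), also $x_k\to\bar x$ along $\mathcal K$. Closedness gives $\bar x\in\mathcal C$ and $\bar x+\kappa\bar d\in\mathcal D$, and (8) gives

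$$F(\bar x)^T\bar d=-\|F(\bar x)\|^2. \tag{13}$$

Suppose that $F(\bar x)\ne0$. Lemma 3 provides an $i$ for which (9) holds at $(\bar x,\bar d)$. The inequality is strict, so by continuity it holds at $(t_k,d_k)$ for all large $k\in\mathcal K$. For these $k$ the step-size $\kappa\rho^i$ passes the test (6), and hence $\alpha_k\ge\kappa\rho^i$. Along $\mathcal K$ the points $w_k$, and thus the values $F(w_k)$, are bounded. Therefore (10) and Lemma 4 give

$$a(\kappa\rho^i)^2\|d_k\|^2\le F(w_k)^Tu_k\longrightarrow0\qquad(k\in\mathcal K,\ k\to\infty).$$

So $\bar d=0$, and (13) gives $F(\bar x)=0$, a contradiction.

Thus $\bar x\in\Gamma$. By Lemma 4, $\|x_k-\bar x\|$ converges. Its limit along $\mathcal K$ is zero, so $x_k\to\bar x$. $\square$

**Remark 3.** In an infinite run, Theorem 1 and (7) give $F(t_k)\to0$. Hence, under (A1)-(A3), the algorithm stops after finitely many iterations whenever $\epsilon>0$.

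**Remark 4.** Several ingredients are borrowed. Inequality (11) and the final passage from a subsequence to the whole sequence follow Solodov and Svaiter [2]. Adding the tail of a summable series is a standard device for quasi-Fejér sequences (see [11]). The persistence of a strict backtracking test near a limit point is classical for Armijo-type methods (see [12]). Identity (8), the bound on $d_{k-1}^Tz_{k-1}$ and, up to a constant, the estimate of $\delta_k^{(1)}$ occur in [1, Lemmas 4 and 9]. All of these were proved above.

What we add is inequality (2) and the reduction to a single accumulation point of $(t_k,d_k)$. As a result, the following parts of [1] are no longer needed:

- the Lipschitz estimate of the step-size (Lemma 6 there);
- the expansion of the squared inertial distance, the bound on the whole sequence $\{w_k\}$ and the summation (Lemma 8 there);
- the uniform bound on $\{d_k\}$, its hypothesis that the residuals stay away from zero, and every estimate of $\delta_k^{(2)}$ (Lemma 9 there).

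## 4. Numerical Example

The set $\mathcal D$ cannot in general be replaced by $\mathcal C$, even for the parameter values used in the experiments of [1]. The following example can be checked by hand.

**Example 1.** Let $n=1$, $\mathcal C=[-1,1]$ and $F(x)=4\sin(\pi x/2)$. Then $\Gamma=\{0\}$, and $F$ is increasing on $\mathcal C$ and Lipschitz continuous on $\mathbb R$. Take

$$\kappa=1,\quad\beta=0.08,\quad\gamma=0.01,\quad\varrho=1.2,\quad\eta_1=0.1,\quad\eta_2=0.5,\quad x_0=x_1=1,$$

with any admissible values of the other parameters. We claim that $x_k=(-1)^{k-1}$ for all $k\ge1$.

In one dimension, $d_k=-F_k$ and $u_k=t_k-w_k$. Suppose that $x_k=1$. Since $x_{k-1}\in\mathcal C$, we have $t_k\in[1,1.16]$, and so

$$3.8<4\cos(0.08\pi)\le F_k\le4.$$

The first trial point $w=t_k-F_k$ lies in $[-3,-2.64]$, where $F(w)\ge4\cos(0.18\pi)>3$. For $\alpha=1$, the left side of (6) therefore exceeds $11$, while the right side is at most $0.16$. Thus $\alpha_k=1$, neither stopping test is met, and $u_k=F_k$. Since $t_k-1.2F_k<-1$, we obtain $x_{k+1}=-1$.

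Because $F$ is odd, $x_k=-1$ likewise gives $x_{k+1}=1$. The sequence is therefore infinite and does not converge.

## 5. Conclusion

The iterates of the accelerated Dai-Liao-type method converge when (1) has a solution and $F$ is continuous and satisfies (A2) on a closed convex set containing $\mathcal C$ and the evaluation points. The proof uses an inequality for two consecutive directions, the termination of the line search and the usual projection inequality. It recovers the theorem of [1], with the domain of the hypotheses corrected and without Lipschitz continuity. Example 1 shows that monotonicity on $\mathcal C$ alone is not enough.
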